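\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{When Three Carriers Can Loiter at Constant Speed\\
Near an Equilibrium of a Cable-Suspended Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines when three carriers can hold a cable-suspended rigid load at rest while flying at \emph{constant speed}, with bounded curvature, near a given equilibrium. The cables are massless, taut, of fixed length, and do not lie in the plane of the attachment triangle. We prove that such flights exist in every neighborhood of an equilibrium if and only if it belongs to one of three explicit families: a level triangle with vertical cables; a suitably stressed level triangle whose incenter or an excenter is on the vertical of the center of mass; and a three-parameter family that includes tilted triangles. Near any other equilibrium, the least relative speed variation is either bounded away from zero or exactly of order $R/L$ as $R/L\to0$, where $R$ is the turning radius and $L$ the shortest cable length. A geometric test tells which. We also obtain a global result: for a tilted triangle and a given tension bound, there is a positive flight-path angle that every constant-speed flight of bounded curvature must exceed, whatever its size and the cable lengths.
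\end{abstract}

\section{Introduction}\label{sec:intro}
Three aerial robots are enough to control the pose of a rigid body hanging from cables~\cite{michael,sreenath}. The robots are usually multirotors, whose endurance is short. Circling flight has been studied as a more efficient way of lifting point-mass loads~\cite{williams,foss}.

For rigid loads, Gabellieri and Franchi~\cite{source} discovered that three carriers can keep the pose constant without ever stopping, while one or two cannot. They proposed on this basis to replace multirotors with fixed-wing aircraft. The construction was extended to any $n\ge3$ carriers in~\cite{cyclic}, recast as an immersion problem in~\cite{vangoor}, and placed in a feedback loop in~\cite{girardello}. Winches are used in~\cite{winch} to obtain level flight, and the constant-speed flight of one tethered aircraft is analyzed in~\cite{inverse}.

The existence theorems in these works on rigid loads keep the speeds away from zero. A wing asks for more, since it is efficient only near its design speed. Indeed, the standard kinematic model of a fixed-wing aircraft has constant speed, a minimum turning radius, and a bounded flight-path angle~\cite{dubins,owen}. The closest earlier work is~\cite{cyclic}. It exhibits constant speeds for a uniformly attached planar load with orthogonal internal-force directions, observes speed variations otherwise, and treats flight constraints by numerical optimization. To our knowledge, it was not known whether these variations come from the chosen trajectories or are unavoidable.

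For three carriers, counting equations does not answer the question. There are three internal forces and three speed constraints, which leaves an implicit differential equation that may or may not have bounded solutions. Moreover, this equation is degenerate when the cables are vertical, which is where small loops can be flown with little climbing.

We answer the question near every equilibrium, under the model and the non-degeneracy hypothesis of~\cite{source}. The flights have bounded curvature and need not be sinusoidal or periodic. The contributions are the following.
(i)~We list all the equilibria near which arbitrarily small constant-speed loops exist, and show that the loops can then be taken to be circles.
(ii)~Near every other equilibrium, we find the exact order of the least speed variation for long cables.
(iii)~We prove that a tilted attachment triangle rules out all sufficiently shallow constant-speed flights under a given tension bound, with no restriction on their size.
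(iv)~We obtain a rigging rule: if the triangle is level and its \emph{incenter} is on the vertical of the center of mass, three aircraft on long enough cables can meet any prescribed speed, turning radius, and climb limit, and their cables never touch.
Flights that are both large and steep are not classified.

Section~\ref{sec:model} states the problem and Sec.~\ref{sec:method} solves it. Section~\ref{sec:examples} gives two examples in closed form, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:model}
\subsection{Mathematical background}
We use the model of~\cite{source}. A rigid load of mass $m_L$ is at rest, and $e_3$ is the upward vertical. Three massless taut cables of lengths $L_i$ are attached at non-collinear points $B_i$. Let $\Pi$ be the vector plane parallel to the triangle $B_1B_2B_3$, let $n$ be its unit normal, and let $b_{ij}$ be the unit vector from $B_i$ to $B_j$. The triangle is \emph{level} if $n=\pm e_3$ and \emph{tilted} otherwise.

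Cable $i$ applies the force $f_i=T_iq_i$, with $T_i>0$ and $|q_i|=1$, and its carrier is at
\[
p_i=B_i+L_iq_i .
\]
We call $f=(f_1,f_2,f_3)$ an \emph{equilibrium} if these forces balance the weight, in resultant and in moment. The equilibria form an affine space. Its direction is the three-dimensional space $\cN$ of \emph{internal forces} $x=(x_1,x_2,x_3)$, given by
\begin{equation}\label{eq:internal}
x_i=\textstyle\sum_{j\ne i}\lambda_{ij}b_{ij}\in\Pi,\qquad \lambda_{ij}=\lambda_{ji}.
\end{equation}
The numbers $N_i=n\cdot f_i$ are therefore the same at all equilibria. \emph{We assume throughout that $N_i\neq0$ for all $i$.} This is the hypothesis under which non-stop flights are constructed in~\cite{source}.

At an equilibrium $f$, define on $\cN$ the forms
\begin{equation}\label{eq:forms}
m_i(x)=\frac{q_i\cdot x_i}{T_i},\quad
g_i(x,x')=\frac{x_i\cdot x_i'}{T_i^2}-m_i(x)m_i(x'),
\end{equation}
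and write $g_i(x)=g_i(x,x)$. Along a curve of equilibria, $\dot T_i/T_i=m_i(\dot f)$ and $|\dot q_i|^2=g_i(\dot f)$. Since $q_i\notin\Pi$, the form $g_i$ is positive semidefinite and its kernel is the line $K_i=\{x\in\cN:x_i=0\}$. The three lines $K_i$ span $\cN$, and $g_1+g_2+g_3$ is positive definite. Differentiating~\eqref{eq:forms} with respect to $f$ in the direction $x'$ gives
\begin{equation}\label{eq:dg}
\partial_{x'}\,g_i(x)=-2m_i(x')\,g_i(x)-2m_i(x)\,g_i(x,x').
\end{equation}

\subsection{Holding the load with constant-speed flights}
\begin{definition}
Let $0\le\delta\le1/2$ and $R>0$. A \emph{$(\delta,R)$-flight} is a bounded $C^1$ curve of equilibria $f(t)$, $t\ge0$, such that
\[
(1-\delta)v_i\le|\dot p_i(t)|\le(1+\delta)v_i
\]
for some constants $v_1,v_2,v_3>0$, and such that the unit tangent to each carrier's path is $(1/R)$-Lipschitz in arc length.
\end{definition}
We call $\delta$ the \emph{ripple} and $R$ the \emph{turning radius}. A \emph{constant-speed flight} is a $(0,R)$-flight for some $R>0$. The three speeds may differ, and they are airspeeds if the air is still. We set $L=\min_iL_i$. Since the paths lie on spheres, $R\le L$.

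\begin{problem}[loitering at constant speed]\label{prob}
Given an equilibrium $f^0$, decide whether every neighborhood of $f^0$ contains a constant-speed flight. If not, find how small the ripple of a $(\delta,R)$-flight near $f^0$ can be.
\end{problem}
Staying near $f^0$ means that each carrier keeps to a region that is small compared with its cable length.

\section{Constant-Speed Flight Analysis}\label{sec:method}
The answer to Problem~\ref{prob} depends on two notions.

\begin{definition}
A two-dimensional subspace $\Lambda\subset\cN$ is \emph{conformal} at $f^0$ if the restrictions of $g_1,g_2,g_3$ to $\Lambda$ are positive multiples of one another. It is \emph{balanced} if, in addition, $m_1=m_2=m_3$ on $\Lambda$.
\end{definition}
On a conformal plane each $g_i$ is positive definite, because their sum is.

Put $\omega_i=v_i/L_i$. A uniform rescaling of time changes neither $\delta$ nor $R$, so we may \emph{normalize} a flight by $\sum_i\omega_i^2=1$.

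\begin{prop}\label{prop:bounds}
For each compact set of equilibria there is $c>0$ such that every normalized flight in that set satisfies $c\le|\dot f|\le1/c$ and $\omega_i\ge c$ for all $i$.
\end{prop}
\begin{proof}
The bounds on $\dot f$ hold because $\sum_ig_i$ is uniformly positive definite on the set. Moreover, $|\dot f|\le C(|\dot q_1|+|\dot\lambda_{23}|)$. Since $\lambda_{23}$ is bounded, $|\dot\lambda_{23}|$ takes arbitrarily small values. This bounds $\omega_1$ from below, and likewise $\omega_2$ and $\omega_3$.
\end{proof}

\begin{prop}\label{prop:plane}
Let $f^k$ be normalized $(\delta_k,R_k)$-flights, with arbitrary cable lengths, such that $\delta_k\to0$ and $\sup_t|f^k(t)-f^0|\to0$. Along a subsequence, $\omega_i^k\to\omega_i>0$, the forms $\bar g_i=g_i/\omega_i^2$ at $f^0$ coincide on a plane $\Lambda$, and
\[
\sup_t\operatorname{dist}(\dot f^k(t),\Lambda)\to0 .
\]
\end{prop}
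\begin{proof}
The closure $V_k$ of $\{\dot f^k(t):t\ge0\}$ is compact and connected. Its convex hull contains $0$, because the time averages of $\dot f^k$ tend to $0$. By Proposition~\ref{prop:bounds}, we may assume that $\omega_i^k\to\omega_i>0$ and that $V_k\to V$ in the Hausdorff metric. Then $V$ is connected, its convex hull contains $0$, and $\bar g_i=1$ on $V$. Hence $V$ is infinite, and the forms $\bar g_1-\bar g_2$ and $\bar g_1-\bar g_3$ vanish together on infinitely many lines.

These two forms are linearly independent. Indeed, suppose $\sum_ic_i\bar g_i=0$. Evaluation on $K_1$ gives $\operatorname{sgn}c_2=-\operatorname{sgn}c_3$. The same holds cyclically, which forces $c_1=c_2=c_3=0$.

By B\'ezout's theorem the two forms have a common factor. By independence, their greatest common divisor is a real linear form, and their common zeros are the union of a plane $\Lambda$ and a line. A line through $0$ meets $V$ in at most two points. Since $V$ is connected and infinite, $V\subset\Lambda$.
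\end{proof}

\subsection{Case with no conformal plane}
\begin{fact}\label{fact:none}
If no plane is conformal at $f^0$, there are $\varepsilon,c>0$ such that, for all cable lengths, every $(\delta,R)$-flight within distance $\varepsilon$ of $f^0$ has $\delta\ge c$.
\end{fact}
\begin{proof}
Otherwise Proposition~\ref{prop:plane} yields a conformal plane.
\end{proof}

The hypothesis can be read from the cable directions. Let $\psi_{ij}$ be the angle between $q_i$ and $b_{ij}$. Let $\vartheta_i\in(0,\pi)$ be the dihedral angle along cable $i$, that is, the angle between the projections of $b_{i,i+1}$ and $b_{i,i-1}$ on $q_i^\perp$. Indices are taken modulo~3.

\begin{prop}\label{prop:test}
A conformal plane exists at $f^0$ if and only if, for some choice of signs,
\begin{equation}\label{eq:test}
\prod_i\frac{\sin\psi_{i,i+1}}{\sin\psi_{i,i-1}}=1,\qquad
\pm\vartheta_1\pm\vartheta_2\pm\vartheta_3=\pi .
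\end{equation}
\end{prop}
\begin{proof}
Extend $g_i$ bilinearly to complex internal forces $z=x'+\mathrm{i}x''$. Then $g_i(z)=0$ means that $g_i(x')=g_i(x'')$ and $g_i(x',x'')=0$. In the coordinates~\eqref{eq:internal}, this quadratic equation has the solutions
\[
\lambda_{i,i-1}=-\frac{\sin\psi_{i,i+1}}{\sin\psi_{i,i-1}}\,
\mathrm{e}^{\pm\mathrm{i}\vartheta_i}\,\lambda_{i,i+1}.
\]
The three equations have a common solution $z\ne0$ exactly when the three factors can have product one, which is~\eqref{eq:test}. In that case all $\lambda_{ij}$ are nonzero, so $g_i(x')=g_i(x'')>0$ and $x',x''$ span a conformal plane. Conversely, an orthonormal basis of a conformal plane gives such a $z$.
\end{proof}

\begin{remark}\label{rem:sling}
If the cable lines meet at a point, as in an ordinary sling, the $\vartheta_i$ are the angles of a spherical triangle. Their sum exceeds $\pi$ and $\vartheta_i+\vartheta_j-\vartheta_k<\pi$, so Fact~\ref{fact:none} applies. Parallel cables, instead, always satisfy~\eqref{eq:test}.
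\end{remark}

\subsection{Case with a conformal plane}
\begin{fact}\label{fact:construct}
If a plane is conformal at $f^0$, there are $c,C>0$ such that, whenever $R/L\le c$, a periodic $(CR/L,R)$-flight exists within distance $CR/L$ of $f^0$. If the plane is balanced, the flight can be chosen so that each carrier moves on a circle at constant speed.
\end{fact}
\begin{proof}
Let $x',x''$ be a $g_1$-orthonormal basis of the plane and put $x(t)=x'\cos t+x''\sin t$. Then
\[
c_i(t)=x_i(t)/T_i^0-m_i(x(t))\,q_i^0
\]
is a uniform circular motion of some radius $r_i>0$ in $(q_i^0)^\perp$.

Take the sinusoidal forces $f=f^0+\rho x(t)$, which are of the kind used in~\cite{source,vangoor}. They give $q_i=q_i^0+\rho c_i+O(\rho^2)$ in the $C^2$ norm. The ripple is $O(\rho)$ and the radii of curvature are $L_i\rho r_i(1+O(\rho))$. It suffices to choose $\rho=2R/(L\min_ir_i)$.

If the plane is balanced, let $m$ be the common restriction of the $m_i$ and take instead
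\begin{equation}\label{eq:circles}
f(t)=f^0+\frac{\rho\,x(t)}{1-\rho\,m(x(t))}.
\end{equation}
Then $(1-\rho\,m(x))f_i=T_i^0(q_i^0+\rho c_i)$. Thus $q_i$ turns uniformly on the cone with axis $q_i^0$ and half-angle $\arctan(\rho r_i)$.
\end{proof}

\subsection{Case with no balanced plane}
We now show that, without a balanced plane, no nearby flight improves on the order $R/L$. This is the central step of the paper.

\begin{fact}\label{fact:lower}
If no plane is balanced at $f^0$, there are $\varepsilon,c>0$ such that, for all cable lengths, every $(\delta,R)$-flight within distance $\varepsilon$ of $f^0$ has $\delta\ge cR/L$.
\end{fact}

The proof measures the lack of balance by a $2\times2$ matrix $A$. For most $A$, the carriers cannot close a loop even to first order. For the remaining $A$, each turn moves the internal force in the same direction, so the flight must leave the neighborhood.

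\begin{proof}
Suppose the claim is false. Then there are flights as in Proposition~\ref{prop:plane} with
\begin{equation}\label{eq:small}
\delta\kappa\to0,\qquad\text{where }\kappa=L/R\ge1 .
\end{equation}
We omit the index $k$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ and are uniform in time and in all angles. After passing to a subsequence and relabeling, cable~1 is the shortest, and we have the conformal plane $\Lambda$ of Proposition~\ref{prop:plane}.

\smallskip\noindent\emph{Step 1: reduction to one constraint.}
Since $\cN=\Lambda\oplus K_1$, we describe $f-f^0$ by linear coordinates $X=(\sigma,s)\in\R^2\times\R$, with $\sigma$ orthonormal for the common restriction of the $\bar g_i$. On a velocity $(u,\zeta)$, we have
\[
\bar g_i(u,\zeta)=|u+\zeta\eta_i|^2,
\]
where $(-\eta_i,1)$ spans $K_i$. The $K_i$ span $\cN$, so the points $\eta_i$ are not collinear. Hence there are $d_i\in\R^2$ with $\sum_id_i=0$ and $\sum_id_i\eta_i^\top=I$. Define the $\R^2$-valued quadratic form
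\[
D(X)[u,\zeta]=\frac12\sum_id_i\,\frac{g_i(u,\zeta)}{(\omega_i^k)^2},
\]
with $g_i$ evaluated at $X$. Along the flight, $D(X)[\dot X]=O(\delta)$.

The form $D$, and all functions derived from it below, are smooth in $(X,\omega^k)$ near the \emph{base point} $(0,\omega)$. At the base point,
\begin{equation}\label{eq:D0}
D[u,\zeta]=\zeta u+\tfrac12\zeta^2\textstyle\sum_id_i|\eta_i|^2 .
\end{equation}
By~\eqref{eq:dg}, the derivative of $D[u,0]$ there in a direction $\xi\in\Lambda$ is
\begin{equation}\label{eq:D1}
|u|^2A\xi+(\xi\cdot u)Au,\qquad A\xi=-\textstyle\sum_id_i\,m_i(\xi).
\end{equation}
Up to a factor, the only linear relation among the $d_i$ is $\sum_id_i=0$. Since $\Lambda$ is not balanced, $A\ne0$.

By Proposition~\ref{prop:plane}, $|\dot\sigma|=1+o(1)$ and $\dot s=o(1)$. From now on, let $t$ be the arc length of $\sigma$. The estimate $D(X)[\dot X]=O(\delta)$ persists by homogeneity. Put
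\[
e(\varphi)=(\cos\varphi,\sin\varphi),\qquad \nu(\varphi)=(\sin\varphi,-\cos\varphi),
\]
so that $\nu'=e$ and $e'=-\nu$, and write $\dot\sigma=e(\theta)$ with $\theta(t)$ continuous. The coordinate $\sigma$ is a fixed smooth chart for $q_1$, whose path has curvature at most $\kappa$. Hence $\theta$ is Lipschitz and $\dot\theta=O(\kappa)$.

By~\eqref{eq:D0} and the implicit function theorem, the equation $e(\varphi)\cdot D(X)[e(\varphi),Z]=0$ has a unique small solution $Z(X,\varphi)$. Set
\[
\Phi(X,\varphi)=\nu(\varphi)\cdot D(X)[e(\varphi),Z(X,\varphi)].
\]
Both $Z$ and $\Phi$ vanish at the base point and change sign under $\varphi\mapsto\varphi+\pi$. Along the flight,
\begin{equation}\label{eq:constraint}
\dot s=Z(X,\theta)+O(\delta),\qquad \Phi(X,\theta)=O(\delta).
\end{equation}
By~\eqref{eq:D0} and~\eqref{eq:D1}, the $\sigma$-gradient of $\Phi$ at the base point is
\[
\ell(\varphi)=2a\,e+b\,\nu,\qquad a=\nu\cdot Ae,\quad b=\nu\cdot A\nu .
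\]
Note that $a'=\tr A-2b$. For each fixed $\varphi$, we obtain
\begin{equation}\label{eq:dPhi}
\tfrac{d}{dt}\Phi(X(t),\varphi)=\ell(\varphi)\cdot e(\theta(t))+o(1).
\end{equation}

\smallskip\noindent\emph{Step 2: $a$ has no zero and $\tr A=0$.}
We use the Hahn--Banach alternative between monotone quantities and generalized closed orbits, an idea found in Sullivan~\cite{sullivan}. For a continuous $\pi$-periodic function $P$, let
\begin{align*}
H(t)&=\int_{\theta(t)}^{\theta(t)+\pi}P(\varphi)\,\Phi(X(t),\varphi)\,d\varphi,\\
(\cT P)(\theta)&=\int_\theta^{\theta+\pi}P(\varphi)\,\ell(\varphi)\cdot e(\theta)\,d\varphi .
\end{align*}
The function $H$ is bounded and Lipschitz. The moving limits of integration contribute $-2P(\theta)\Phi(X,\theta)\dot\theta=O(\delta\kappa)$ to its derivative. By~\eqref{eq:small} and~\eqref{eq:dPhi}, $\dot H=(\cT P)(\theta)+o(1)$ almost everywhere. Thus $\cT P$ cannot be strictly positive.

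The range of $\cT$ is therefore a subspace of $C(\R/\pi\Z)$ that misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, it is annihilated by a probability measure $\varrho$ on $\R/\pi\Z$. Extend $\varrho$ periodically to $\R$. Since $P$ is arbitrary, Fubini's theorem gives, for almost every $\varphi$,
\[
\ell(\varphi)\cdot\Gamma(\varphi)=0,\qquad
\Gamma(\varphi)=\int_{(\varphi-\pi,\varphi]}e(\theta)\,d\varrho(\theta).
\]
The Lipschitz function $W(\varphi)=\int_{[0,\pi)}|\sin(\varphi-\theta)|\,d\varrho(\theta)$ satisfies $W=\nu\cdot\Gamma$ and, almost everywhere, $W'=e\cdot\Gamma$. Hence $2aW'+bW=0$, that is,
\begin{equation}\label{eq:width}
4aW'=(a'-\tr A)\,W\quad\text{almost everywhere}.
\end{equation}

Write $a=a_0+\operatorname{Re}(a_2\mathrm{e}^{2\mathrm{i}\varphi})$. If $a\equiv0$, then $A$ is a multiple of $I$ and~\eqref{eq:width} gives $\tr A=0$, contradicting $A\ne0$. So $a\not\equiv0$.

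Suppose $W$ has a zero. Then $\varrho$ is a point mass, which we place at $0$ by rotating $\sigma$, and~\eqref{eq:width} reads $4a\cos\varphi=(a'-\tr A)\sin\varphi$. The coefficients of $\mathrm{e}^{3\mathrm{i}\varphi}$ give $a_2=a_2/2$. Setting $\varphi=0$ then gives $a_0=0$, a contradiction.

Thus $W>0$, and~\eqref{eq:width} implies $|a'-\tr A|\le C|a|$ everywhere. Simple zeros of $a$ would come in pairs with opposite slopes, both equal to $\tr A$, which is impossible. A double zero would give $\tr A=0$ and $|a'|\le C|a|$, hence $a\equiv0$ by Gr\"onwall's inequality. So $a$ has no zero. Dividing~\eqref{eq:width} by $aW$ and integrating over a period gives $\tr A=0$.

\smallskip\noindent\emph{Step 3: the heading keeps turning one way.}
Now $b=-a'/2$, so we can rotate $\sigma$ to have $b(0)=b(\pi/2)=0$. Let $c_1=\frac12\min|a|$ and $h=\pi/(2M)$, where $M$ is a large integer, independent of $k$, to be fixed at the end. The constants in $O(\cdot)$ will not depend on $h$.

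Since $\ell(\varphi)\cdot e(\varphi)=2a(\varphi)$, equation~\eqref{eq:dPhi} gives, for small $h$ and large $k$,
\begin{equation}\label{eq:mono}
\operatorname{sgn}(a)\,\tfrac{d}{dt}\Phi(X(t),\varphi)\ge c_1
\quad\text{if }|\theta(t)-\varphi|\le3h .
\end{equation}
As $\Phi$ is bounded, $\theta$ cannot stay forever within $3h$ of one value. Choose $t_0$ with $\theta(t_0)\in h\Z$, and let $t_{j+1}$ be the first time after $t_j$ at which $|\theta-\theta(t_j)|=h$. Then $t_{j+1}-t_j\ge h/(C\kappa)$.

If $\theta(t_{j+2})=\theta(t_j)$, then~\eqref{eq:constraint} and~\eqref{eq:mono} give $t_{j+2}-t_j=O(\delta)$, contradicting~\eqref{eq:small}. So the sequence $\theta(t_j)$ is monotone. Passing to a subsequence of flights and reflecting $\sigma$ if needed, we assume that it increases. Replacing $s$ by $-s$ changes $A$ into $-A$, so we may also assume that $a>0$.

Call $J=[t_j,t_{j+M}]$ a \emph{quarter turn} if $\theta(t_j)\in\frac\pi2\Z$. Its length $\tau$ is at least $1/(C\kappa)$, so $\delta=o(\tau)$. Each flight has infinitely many consecutive quarter turns.

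\smallskip\noindent\emph{Step 4: the drift during a quarter turn.}
For $\mu\in\R^2$, the divergence of the quadratic vector field $u\mapsto D(X)[u,\mu\cdot u]$ is a linear form in $u$. At the base point it equals $3\mu\cdot u$, up to terms quadratic in $\mu$. By the implicit function theorem, there is a unique small $\mu(X)$ for which
\[
U(X)[u]=D(X)[u,\mu(X)\cdot u]
\]
is divergence-free. Since $\tr A=0$, the field in~\eqref{eq:D1} has divergence $u\cdot(2A+A^\top)\xi$. At the base point we thus have $\partial_\sigma\mu=-(2A+A^\top)/3$, and
\begin{equation}\label{eq:curl}
\partial_{\sigma_1}\mu_2-\partial_{\sigma_2}\mu_1
=\frac{A_{12}-A_{21}}3=\frac{a(0)+a(\frac\pi2)}3>0 .
\end{equation}

Let $\Psi(X,\varphi)=\nu\cdot U(X)[e]$. Euler's identity gives
\[
\partial_\varphi\Psi=3e\cdot U-\dv U=3e\cdot U .
\]
By~\eqref{eq:D0}, $D[e,Z]=U[e]+(Z-\mu\cdot e)(e+o(1))$. The components of this relation along $e$ and $\nu$ yield
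\begin{equation}\label{eq:ZPsi}
\begin{aligned}
Z-\mu\cdot e&=-\tfrac13\partial_\varphi\Psi+o(\|U\|),\\
\Phi&=\Psi+o(\|U\|).
\end{aligned}
\end{equation}

Fix a quarter turn $J$ and $t\in J$. Each angle $\varphi$ of the corresponding quarter circle is attained by $\theta$ on $J$. So $\Phi(X(t),\varphi)=O(\tau)$ for these angles, by~\eqref{eq:constraint} and~\eqref{eq:dPhi}. The maximum of $|\Psi|$ over a quarter circle is a norm on divergence-free quadratic fields: if the trigonometric polynomial $\Psi$ vanishes there, both components of $U$ vanish identically. By~\eqref{eq:ZPsi}, it follows that
\[
\|U(X(t))\|=O(\tau)\quad\text{on }J .
\]

Now let $t\in[t_l,t_{l+1}]\subset J$ and $\varphi=\theta(t_{l+2})$. Then $h\le\varphi-\theta(t)\le3h$, and~\eqref{eq:mono} applies on $[t,t_{l+2}]$. Using~\eqref{eq:constraint} at both ends of this interval, we get
\[
\Phi(X(t),\varphi)-\Phi(X(t),\theta(t))\le-c_1(t_{l+1}-t)+O(\delta).
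\]
Replace $\Phi$ by $\Psi$ using~\eqref{eq:ZPsi}, and apply Taylor's formula with $\partial_\varphi^2\Psi=O(\tau)$. This gives
\[
\partial_\varphi\Psi(X(t),\theta(t))\le-\frac{c_1(t_{l+1}-t)}{3h}+O(h\tau)+o(\tau).
\]
By the Cauchy--Schwarz inequality, the $M$ subintervals of $J$ satisfy $\frac12\sum_l(t_{l+1}-t_l)^2\ge h\tau^2/\pi$. Integrating over $J$ and using~\eqref{eq:constraint} and~\eqref{eq:ZPsi}, we find
\begin{equation}\label{eq:drift}
\int_J(\dot s-\mu\cdot\dot\sigma)\,dt\ge\Big(\frac{c_1}{9\pi}-O(h)-o(1)\Big)\tau^2 .
\end{equation}

\smallskip\noindent\emph{Step 5: the term $\mu\cdot\dot\sigma$ cannot cancel the drift.}
Define
\[
y_1=\frac{\Phi(X,0)}{2a(0)},\qquad y_2=\frac{\Phi(X,\pi/2)}{2a(\pi/2)} .
\]
Since $b(0)=b(\pi/2)=0$, we have $\partial_\sigma y=I$ at the base point. So $(y,s)$ are smooth coordinates on a neighborhood of $0$ independent of $k$, and $\dot y=e(\theta)+o(1)$. By~\eqref{eq:constraint}, $y_1=O(\delta)$ when $\theta\in\pi\Z$, and $y_2=O(\delta)$ when $\theta\in\frac\pi2+\pi\Z$.

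Consider a quarter turn $J=[t',t'']$ from $\theta=0$ to $\theta=\pi/2$. On it, $-h\le\theta\le\pi/2$ and
\[
y_1(t)=\int_{t'}^t\cos\theta+o(\tau),\quad
y_2(t)=-\int_t^{t''}\sin\theta+o(\tau).
\]
Therefore
\begin{equation}\label{eq:area}
|y|=O(\tau),\qquad y_1\dot y_2-y_2\dot y_1\ge-(O(h)+o(1))\,\tau .
\end{equation}
The other quarter turns satisfy the same bounds, by a rotation through a multiple of $\pi/2$.

Write $\mu\cdot d\sigma=\beta\cdot dy+\beta_3\,ds$, with $\beta=(\beta_1,\beta_2)$, and put
\begin{align*}
F(y,s)&=\int_0^1\beta(ry,s)\cdot y\,dr+\int_0^s\beta_3(0,s')\,ds',\\
\chi(y,s)&=\int_0^1r\,(\partial_{y_1}\beta_2-\partial_{y_2}\beta_1)(ry,s)\,dr .
\end{align*}
Differentiating $F$ gives
\[
\mu\cdot d\sigma=dF+\chi\,(y_1dy_2-y_2dy_1)+O(|y|)\,ds .
\]
Along the flight, $\chi$ is bounded and, by~\eqref{eq:curl}, positive. Also, $\dot s=o(1)$. Combining~\eqref{eq:drift} and~\eqref{eq:area}, we see that $s-F$ increases over $J$ by at least
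\[
\Big(\frac{c_1}{9\pi}-O(h)-o(1)\Big)\tau^2 .
\]
Fix $h$ small, and then $k$ large. The bounded function $s-F$ then increases by at least a fixed positive multiple of $\kappa^{-2}$ on each of infinitely many consecutive quarter turns. This is a contradiction.
\end{proof}

\subsection{Case with a balanced plane}
It remains to find the equilibria that have a balanced plane. Let $w_i\in\Pi$ be the gradient of the $i$-th barycentric coordinate of the triangle. It is normal to the side opposite $B_i$, and $|w_i|$ is proportional to the length of that side. In the plane of the triangle, $\sum_iw_i=0$ and $\sum_iw_iB_i^\top=I$. So the forces
\[
x_i=Sw_i,\qquad S\text{ a symmetric operator on }\Pi,
\]
have zero resultant and zero moment. By dimension, they are all of $\cN$, and we identify $x$ with $S$.

\begin{fact}\label{fact:class}
A balanced plane exists at an equilibrium $f$ if and only if $f$ is of one of the following types.
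\begin{enumerate}
\item[(I)] The triangle is level and all cables are vertical.
\item[(II)] The triangle is level, the vertical through the center of mass passes through its incenter or an excenter, and $f_i=N_in+S_0w_i$ with $S_0$ symmetric and traceless.
\item[(III)] There are orthonormal axes $e_x,e_y$ of $\Pi$ such that
\[
q_i=\sin\alpha_i\,e_x+\cos\alpha_i\,n,\quad e_3=\sin\alpha\,e_x+\cos\alpha\,n .
\]
Up to relabeling, and modulo $\pi$,
\[
\alpha_2\equiv\alpha_3\not\equiv\alpha_1,\qquad\alpha_1+\alpha_2\equiv\alpha .
\]
Moreover, there is $k>0$ such that, for each $i$, the side opposite $B_i$ makes the angle $\arctan(k|\cos\alpha_i|)$ with the line of $e_y$.
\end{enumerate}
\end{fact}
\begin{proof}
In a balanced plane, choose a $g_1$-orthonormal basis $S,S'$ with $m_1(S')=0$, and let $m=m_1(S)$. By~\eqref{eq:forms}, for all $i$,
\begin{align}
&q_i\cdot S'w_i=0,\qquad q_i\cdot Sw_i=mT_i,\label{eq:b1}\\
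&Sw_i\cdot S'w_i=0,\label{eq:b2}\\
&|Sw_i|^2-m^2T_i^2=|S'w_i|^2>0.\label{eq:b3}
\end{align}
Conversely, any $S,S'$ that satisfy these relations for some $m$ span a balanced plane.

\emph{Necessity.} The vectors $Sw_i,S'w_i$ form an orthogonal basis of $\Pi$. The projection of $f_i$ on $\Pi$ is therefore
\begin{equation}\label{eq:proj}
\hat f_i=mT_i^2\,Sw_i/|Sw_i|^2 .
\end{equation}
If $m=0$, all forces are parallel to $n$, and so is the weight. This is type~(I).

Let $m\ne0$. The $w_i$ are pairwise independent, so~\eqref{eq:b2} gives $SS'+S'S=0$. In axes where $S=\diag(s_1,s_2)$, this reads
\[
s_1S'_{11}=s_2S'_{22}=(s_1+s_2)S'_{12}=0 .
\]

Suppose $S'_{12}\neq0$. Then $S$ and $S'$ are traceless, so they are multiples of reflections. By~\eqref{eq:b3}, $T_i$ is proportional to $|w_i|$. By~\eqref{eq:proj}, $\hat f_i=S_0w_i$ for a fixed multiple $S_0$ of $S$. The $\hat f_i$ thus form an internal force, and the normal components alone balance the weight. Hence the triangle is level, and the $N_i$ are homogeneous barycentric coordinates of the vertical projection of the center of mass. Finally, $|N_i|=(T_i^2-|\hat f_i|^2)^{1/2}$ is proportional to the length of the opposite side. This characterizes the incenter and the excenters, and we have type~(II).

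Suppose $S'_{12}=0$. In suitable axes $e_x,e_y$, we then have $S=\diag(s,0)$ and $S'=\diag(0,s')$. By~\eqref{eq:proj}, the cables are orthogonal to $e_y$, and hence so is $e_3$. This defines $\alpha_i$ and $\alpha$. Relations~\eqref{eq:b1} and~\eqref{eq:b3} become
\begin{equation}\label{eq:third}
s\,w_i^x\sin\alpha_i=mT_i,\qquad |w_i^y|=k\,|w_i^x\cos\alpha_i|,
\end{equation}
with $k=|s/s'|$. The second relation is the condition on the sides.

The horizontal cable forces are parallel to one another and orthogonal to $e_y$, with signed magnitudes $T_i\sin(\alpha_i-\alpha)$. Their resultant and their moment about the vertical vanish. So the triple of these magnitudes is orthogonal to the independent triples $(1,1,1)$ and $(B_i\cdot e_y)_i$. The nonzero triple $(w_i^x)_i$ has the same property, whence
\begin{equation}\label{eq:horizontal}
T_i\sin(\alpha_i-\alpha)=k'w_i^x
\end{equation}
for some $k'$. By~\eqref{eq:third}, the number
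\begin{equation}\label{eq:product}
2\sin\alpha_i\sin(\alpha_i-\alpha)=\cos\alpha-\cos(2\alpha_i-\alpha)
\end{equation}
does not depend on $i$. Modulo $\pi$, the $\alpha_i$ therefore take at most two values, and two distinct values add up to $\alpha$. If they took only one value, \eqref{eq:third} would make $f_i$ equal to $w_i^x$ times a fixed vector, and the resultant would vanish. So we have type~(III).

\emph{Sufficiency.} Let $Q$ be the rotation of $\Pi$ through $\pi/2$. For type~(I), take a traceless $S\ne0$, $S'=QS$, and $m=0$.

For type~(II), we may assume $S_0\ne0$. The ratio $m=|S_0w_i|^2/T_i^2<1$ does not depend on $i$. Take $S=S_0$ and $S'=\sqrt{1-m}\,QS_0$.

For type~(III), the equilibrium gives~\eqref{eq:horizontal}, and $k'\ne0$ because $\alpha_1\not\equiv\alpha_2$. The congruences make~\eqref{eq:product} independent of $i$. Hence $m=w_i^x\sin\alpha_i/T_i$ is independent of $i$. Take $S=\diag(1,0)$ and $S'=\diag(0,1/k)$.

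In each case, \eqref{eq:b1}--\eqref{eq:b3} hold.
\end{proof}

\begin{remark}\label{rem:tilt}
Type~(III) occurs at every tilt $\alpha\in(0,\pi/2)$. Choose $\alpha_1\in(\alpha,\pi/2)$, set $\alpha_2=\alpha_3=\alpha-\alpha_1$, and let $r=\cos\alpha_1/\cos\alpha_2\in(0,1)$. Take, up to scale,
\[
(w_i^x)=(2,-1-r,r-1),\quad (w_i^y)=(2r,-1-r,1-r),
\]
and $T_i=w_i^x\sin\alpha_i>0$. Then~\eqref{eq:horizontal} holds, so these forces balance a weight acting along some vertical line.

Such loads are nevertheless exceptional. A triangle and a line of gravity have six parameters up to similarity. By~\eqref{eq:third} and $\sum_iw_i=0$, the three numbers $\alpha_1,\alpha_2,k$ determine a load of type~(III) up to finitely many choices.
\end{remark}

Facts~\ref{fact:none}--\ref{fact:class} and Proposition~\ref{prop:test} together prove the main result, which answers Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
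Let $f^0$ be an equilibrium with all $N_i\ne0$. There are $\varepsilon,c,C>0$, independent of the cable lengths, with the following properties.
\begin{enumerate}
\item[(a)] If $f^0$ is of type (I), (II), or (III), every neighborhood of $f^0$ contains a flight in which the three carriers move on circles at constant speeds.
\item[(b)] If $f^0$ is of none of these types but satisfies~\eqref{eq:test}, every $(\delta,R)$-flight within distance $\varepsilon$ of $f^0$ has $\delta\ge cR/L$. Whenever $R/L\le c$, some such flight has $\delta\le CR/L$.
\item[(c)] If $f^0$ does not satisfy~\eqref{eq:test}, every $(\delta,R)$-flight within distance $\varepsilon$ of $f^0$ has $\delta\ge c$.
\end{enumerate}
In particular, constant-speed flights exist in every neighborhood of $f^0$ if and only if $f^0$ is of type (I), (II), or (III).
\end{theorem}

Type~(II) leaves enough freedom to meet the other kinematic limits of a fixed-wing aircraft as well. The \emph{flight-path angle} of a carrier is the unsigned angle between its velocity and the horizontal plane.

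\begin{corollary}\label{cor:incenter}
Let the triangle be level, with its incenter on the vertical through the center of mass. For any $v,R,\gamma>0$ and any sufficiently large common cable length, the carriers can hold the load while flying at speed exactly $v$ on circles of radius at least $R$, with flight-path angles at most $\gamma$, and with cables that never touch.
\end{corollary}
\begin{proof}
Let $n=e_3$ and $u_i=w_i/|w_i|$. Since $N_i$ is proportional to $|w_i|$, the forces $f_i=N_i(e_3+Su_i)$ are an equilibrium for every traceless symmetric $S$. The vector $Su_1$ is arbitrary in $\Pi$, and $Su_2,Su_3$ are obtained from it by fixed rotations. So carrier~1 may fly any path on its open upper hemisphere, while the others fly copies rotated about the vertical.

Cables $i$ and $j$ can meet at height $z>0$ only if $zS(u_i-u_j)=B_j-B_i$. This confines $S$ to one open ray for each pair. Choose $S\ne0$ off these three rays and so small that $q_1$ is within $\gamma$ of the vertical. A small enough circle about that direction avoids the rays and is inclined by at most $\gamma$. Its radius is proportional to the cable length.
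\end{proof}

\subsection{Shallow flights of arbitrary size}
For a tilted triangle, a small bound on the flight-path angle forces the whole flight to stay near a single equilibrium. The local analysis then gives a global obstruction.

\begin{theorem}\label{thm:global}
Let the triangle be tilted, with all $N_i\neq0$, and let $\overline T>0$. There are $\gamma_0,c>0$ such that, for all cable lengths, every $(\delta,R)$-flight with tensions at most $\overline T$ and flight-path angles at most $\gamma_0$ has
\[
\delta\ge cR/L .
\]
In particular, no such flight has constant speeds. The order $R/L$ is attained as $R/L\to0$ if the triangle is not vertical and $\overline T>\max_i|N_i/(n\cdot e_3)|$.
\end{theorem}
\begin{proof}
Suppose the bound fails. Then there are normalized flights $f^k$, with tensions at most $\overline T$, whose flight-path angles tend to zero uniformly and which satisfy~\eqref{eq:small}. Take any times $t_k$. By Proposition~\ref{prop:bounds}, along a subsequence $\omega_i^k\to\omega_i>0$ and $f^k(t_k+\cdot)$ converges locally uniformly to a curve $f$ of equilibria.

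On this curve, $z_i=e_3\cdot q_i$ is constant. If $|z_i|=1$, cable $i$ stays vertical. If $|z_i|<1$, the azimuth rate of $q_i^k$ is continuous, and its modulus converges locally uniformly to $\omega_i/(1-z_i^2)^{1/2}$. In the limit, cable $i$ then turns about the vertical at a constant rate $\Omega_i\ne0$.

Suppose all three cables turn. The balance of vertical forces reads
\[
m_Lg=\sum_i\frac{N_iz_i}{n\cdot q_i(t)}
=\sum_i\frac{N_iz_i}{z_i\,n\cdot e_3+\rho_i\cos(\Omega_it+\phi_i)},
\]
where $\rho_i\ne0$ because the triangle is tilted. This identity extends meromorphically to complex $t$. Letting $\operatorname{Im}t\to\infty$ gives $m_Lg=0$, which is false.

So one cable, say the first, stays vertical, and $f_1$ is constant. Then $f_2$ and $f_3$ vary only along $b_{23}$. Each of $q_2,q_3$ stays on an open half of a great circle and cannot describe a full circle. Hence all cables are vertical.

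There is at most one equilibrium $f^{\rm v}$ with vertical cables, namely $f_i^{\rm v}=N_ie_3/(n\cdot e_3)$. Since the $t_k$ were arbitrary, $\sup_t|f^k(t)-f^{\rm v}|\to0$. This equilibrium is not of type (I) or (II), because the triangle is tilted. It is not of type~(III), because its cables are parallel. Facts~\ref{fact:lower} and~\ref{fact:class} now contradict~\eqref{eq:small}.

For the last claim, $f^{\rm v}$ exists and satisfies~\eqref{eq:test} by Remark~\ref{rem:sling}. The flights of Fact~\ref{fact:construct} keep the cables within $O(R/L)$ of the vertical, so their flight-path angles are $O(R/L)$.
\end{proof}

The local argument also covers the level flights of~\cite{winch}, where a winch keeps carrier $i$ at a constant height $H_i>0$ above $B_i$.

\begin{corollary}\label{cor:winch}
Let $N_i\ne0$ and $e_3\cdot f_i^0>0$ for all $i$. With winches, level constant-speed flights exist in every neighborhood of $f^0$ if and only if the triangle is level.
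\end{corollary}
\begin{proof}
Now $p_i=B_i+H_i\tilde q_i$, with $\tilde q_i=f_i/(e_3\cdot f_i)$. Redefine $g_i=|d\tilde q_i|^2$ and $m_i=d\log(e_3\cdot f_i)$. The kernels are still the $K_i$. Identity~\eqref{eq:dg} still holds, because
\[
d^2\tilde q_i(x,x')=-m_i(x)\,d\tilde q_i(x')-m_i(x')\,d\tilde q_i(x).
\]
So Propositions~\ref{prop:bounds} and~\ref{prop:plane} and the proof of Fact~\ref{fact:lower} apply, with $\delta=0$ and $\kappa=1+H_1/R$. They show that a balanced plane is necessary.

Since $\sum_i(e_3\cdot f_i)m_i=0$, the common restriction of the $m_i$ to that plane is zero. Thus a two-dimensional space of symmetric operators on $\Pi$ annihilates the projection of $e_3$ on $\Pi$. This projection must vanish, so the triangle is level.

Conversely, if the triangle is level, $f_i=f_i^0+S(t)w_i$ gives uniform circles when $S(t)$ is traceless and rotates uniformly.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
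The values below are evaluations of the preceding formulas. No simulation is involved.

\paragraph{A level scalene triangle}
Take $B_1=(-1,-1)$, $B_2=(3,-1)$, and $B_3=(-1,2)$, in meters. The incenter is the origin, and we place the center of mass below it. For all real $p$ and $r$, the forces
\begin{align*}
f_1&=\tfrac{m_Lg}{12}\,(-3p-4r,\ 4p-3r,\ 5),\\
f_2&=\tfrac{m_Lg}{12}\,(3p,\ 3r,\ 3),\\
f_3&=\tfrac{m_Lg}{12}\,(4r,\ -4p,\ 4)
\end{align*}
are an equilibrium of type~(II). Two cables can touch only if $(p,r)$ is a positive multiple of $(-1,7)$, $(-2,-1)$, or $(3,-1)$.

Let cable~2 sweep a cone of half-angle $6^\circ$, whose axis leans by $10^\circ$ toward $(0,-1)$. The direction of $(p,r)$ stays within $38^\circ$ of $(0,-1)$, and the nearest forbidden ray is more than $63^\circ$ from that direction. With $300$~m cables, the carriers fly at one constant speed on circles of radius $31.4$~m, with flight-path angles of at most $10^\circ$.

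\paragraph{A tilted triangle}
In the axes $(e_x,e_y,n)$, let $e_3=(7,0,24)/25$, which is a tilt of $16.3^\circ$. Take $B_1=(0,0,0)$, $B_2=(-1,-1,0)$, and $B_3=(-7,7,0)$, with a weight of $40$~N acting through $(-7/8,0,0)$. The directions
\[
q_1^0=(4,0,3)/5,\qquad q_2^0=q_3^0=(-3,0,4)/5
\]
and the tensions $32$, $21$, and $3$~N form an equilibrium of type~(III). It is the case $r=3/4$ of Remark~\ref{rem:tilt}. Formula~\eqref{eq:circles} becomes
\[
f_i(t)=f_i^0+\frac{\rho\,(5w_i^x\cos t,\ 4w_i^y\sin t,\ 0)}{5-\rho\cos t},
\]
with the $w_i$ rescaled to $(8,6)$, $(-7,-7)$, and $(-1,1)$. The cables turn uniformly on cones whose half-angles have tangents $3\rho/20$, $4\rho/15$, and $4\rho/15$. Carriers~2 and~3 turn in opposite senses. The circles are inclined by $36.9^\circ$, $53.1^\circ$, and $53.1^\circ$. This example shows that the bound on the flight-path angle cannot be dropped from Theorem~\ref{thm:global}.

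\section{Conclusions and Future Work}\label{sec:conclusion}
Under the hypothesis of~\cite{source}, three carriers can always hold a load without stopping. We showed that they can loiter at constant speed arbitrarily near an equilibrium only in three families of configurations, and we found the exact order of the unavoidable ripple near all other equilibria. For tilted triangles and bounded tensions, the obstruction extends to all sufficiently shallow flights. A level triangle with its incenter above the center of mass removes it.

Flights that are both large and steep remain to be classified, and our constants come from compactness and are not explicit. It would be useful to know the largest $\gamma_0$ in Theorem~\ref{thm:global}. The loads of Remark~\ref{rem:tilt} can be held with a largest flight-path angle arbitrarily close to their tilt. We do not know whether a smaller angle is possible when the line of gravity crosses the interior of the triangle. Cable mass, cable drag, and wind are outside the present model.

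\end{document}
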